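# Collecting Samples in an Unknown MDP at the Minimax Rate, for Every Concave Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that needs data from an unknown Markov decision process (MDP) must travel to the places where the data can be found. Tarbouriech et al. (2021) asked whether such an agent can meet prescribed sampling quotas almost as quickly as the best strategy that knows the MDP. We answer this question with the optimal leading-order overhead. In a communicating MDP with $S$ states, $A$ actions and unknown diameter $D$, our algorithm needs $\mathrm{OPT}+\tilde O(\sqrt{DSA\cdot \mathrm{OPT}}+DS^2A)$ steps with high probability. This follows from a more general result. For every continuous, nonnegative, concave utility of the visit frequencies, a single trajectory of length $T$ attains a fraction $1-\tilde O(\sqrt{DSA/T}+DS^2A/T)$ of the optimal utility. No Lipschitz, smoothness or mixing assumption is required. A lower bound matches the square-root terms up to logarithmic factors.

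## 1 Introduction

Many guarantees in reinforcement learning (RL) start from a dataset with a prescribed number of transitions from each state-action pair. A generative model supplies such data on demand. In a real environment, the agent has to reach each pair while it is still learning how to get there.

We ask two things of a collection strategy. First, it should compete, with leading constant one, against the best strategy that knows the dynamics. Second, its excess time should be no larger than the regret of learning an ordinary reward, which is of order $\sqrt{DSAT}$ over $T$ steps.

To our knowledge, no published strategy meets both requirements. The algorithm of Tarbouriech et al. (2021) collects $B$ samples in $\tilde O(DB+D^{3/2}S^2A)$ steps, although the optimum may be as small as $B$. They leave competing with the optimum open.

There are two obstacles. The reward that steers the agent towards missing samples depends on the data, and optimism that is valid for all such rewards loses a factor $\sqrt S$. In addition, the best visit frequencies may mix distant parts of the MDP, so that a stationary policy approaches them very slowly.

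**Contributions.** We separate the choice of frequencies from the task of realising them. A planner, written for a generative model, is designed so that its queries nearly conserve flow on every interval of time. We then show that any nearly conserved demand can be met by a real trajectory with few relocations, whatever the mixing time. The samples spent on planning count towards the final demand, so they are not wasted.

The resulting algorithm handles every continuous, nonnegative, concave utility (Theorem 1), including sampling quotas (Corollary 1). Its rate is minimax optimal up to logarithmic factors once $T\ge DS^3A$ (Theorem 2). We do not show that the lower-order term $DS^2A$ is necessary.

## 2 Preliminaries

**Markov Decision Processes.** The MDP has $S\ge2$ states, $A$ actions and $Z=SA$ pairs $z=(s,a)$. Playing $z$ leads to a state $s'\sim P_z$, where $P$ is unknown. There are no resets. The diameter $D$ is the maximum, over ordered pairs of distinct states, of the least expected time needed to travel from one to the other. We assume only that $D<\infty$.

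For a function $v$ on states, write $\Delta v=v(s')-v(s)$, and let $\mathbb E_z$ denote expectation over $s'\sim P_z$. A vector $y\ge0$ on pairs is a *flow* if $\sum_z y(z)\mathbb E_z\Delta v=0$ for every $v$. Flows of unit mass are the stationary state-action distributions of stationary policies.

**Sample Collection.** Let $N_T(z)$ count the visits to $z$ in $T$ steps. Given a nonzero vector $b$ of integer quotas, we want $N_T\ge b$ as early as possible. Let $\mathrm{OPT}(b)$ be the least expected time achievable with knowledge of $P$, and define
$$\phi(b)=\min\{\|y\|_1: y \text{ is a flow and } y\ge b\}.$$
We also use $\phi$ for real vectors $b\geq 0$.

**Concave Utilities.** A *utility* is a known continuous concave function $f\ge0$, not identically zero, on the set $\mathcal P$ of distributions over pairs. Let $f^*$ be its maximum over flows in $\mathcal P$. Concavity and nonnegativity give
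$$x'\ge\alpha x\ \Longrightarrow\ f(x')\ge\alpha f(x)\qquad(x,x'\in\mathcal P,\ \alpha\in[0,1]).\tag{1}$$
Quotas correspond to $f(x)=\min_{z:b(z)>0}x(z)/b(z)$, for which $f^*=1/\phi(b)$. Other examples are linear rewards, entropy, one minus the total variation distance to a demonstrator's state distribution, and the reciprocal of the design loss $\sum_z\sigma_z^2/x(z)$.

**Imbalance.** We measure how far $m\ge0$ is from being a flow by
$$I(m)=\max_{v\in[0,1]^S}\sum_z m(z)\,\mathbb E_z\Big[\Delta v-\tfrac1{16}(\Delta v)^2\Big].$$
For $\theta\in(0,1]$, define $I_\theta(m)$ in the same way, with $v\in[0,\theta]^S$ and $\frac18$ in place of $\frac1{16}$. Both quantities are positively homogeneous, and $0\le I_\theta(m)\le I(m)$.

Throughout, $\delta\in(0,1)$ is the failure probability and $L=\log(20SAT/\delta)$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

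## 3 Collection by Balanced Replay

Our algorithm, Collection by Balanced Replay (CBR), has three components. It first computes an integer $d$ with $D\le d=O(D)$.

**The Navigator.** Given a *request* for a state, the navigator moves the agent there. It is an optimistic shortest-path learner, specified in Appendix A.5. It only needs to be accurate up to a constant factor, since it is called rarely.

**The Planner.** The planner runs for $n$ rounds. In round $t$ it holds a distribution $x_t\in\mathcal P$ and a potential $v_t\in[0,1]^S$. It queries $z_t=(s_t,a_t)\sim x_t$ and receives $s_t'\sim P_{z_t}$. Write $\Delta_t v=v(s_t')-v(s_t)$ and
$$G_t(v)=\Delta_tv-\tfrac1{32}(\Delta_tv)^2,\qquad g_t=\Delta_tv_t-\tfrac1{64}(\Delta_tv_t)^2 .$$
The potentials come from an online learner that maximises $G_t$ (Lemma 2). The distributions are updated with the loss
$$\ell_t(z)=\frac{g_t\mathbf 1\{z=z_t\}}{x_t(z)}-\beta_t(z),\qquad \beta_t=140L\,(\mu_t-\mu_{t-1}),$$
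where $\mu_t(z)=\max_{1\le j\le t}1/x_j(z)$ and $\mu_0=0$. Starting from uniform $x_0$ and $\ell_0=0$, the update is
$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal P,\ x\ge n^{-2}}\ \langle x,\ell_t\rangle-\kappa\log f(x)+\eta^{-1}\Psi(x,x_t).$$
Here $\eta=1/(560L)$, $\kappa=L\sqrt{Z/(dn)}$, and $\Psi(x,y)=\sum_z\big(\frac{x(z)}{y(z)}-1-\log\frac{x(z)}{y(z)}\big)$. All updates are convex programs, which we assume are solved exactly. We write $X_t=\sum_{j=1}^tx_j$, and $X_J=\sum_{j\in J}x_j$ for an interval $J$.

**Replay.** A call $\mathrm{Replay}(m,\theta)$ gives each state a clock $\rho(s)$, initially zero. A *bout* repeats the following at the current state $s$.

1. Draw an exponential variable $\xi$ of rate $\sum_am(s,a)$.
2. If $\rho(s)+\xi\ge1+\theta$, set $\rho(s)=1+\theta$ and end the bout.
3. Otherwise, add $\xi$ to $\rho(s)$ and play $a$ with probability proportional to $m(s,a)$.

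A *sweep* goes through the states in order. If $\rho(s)<1$ when the turn of $s$ comes, it requests $s$ and runs a bout from there. The call repeats sweeps until every clock is at least one.

The *exposure* $M(s,a)$ is the sum of $\rho(s)m(s,a)$ over all calls so far. A completed call adds between $m$ and $(1+\theta)m$ to it.

> **Algorithm 1: Collection by Balanced Replay**
>
> **Input:** utility $f$, horizon $T$, confidence $\delta$.
>
> 1. Compute $d$ (Lemma 6), and start a navigator with parameter $d$.
> 2. Set $\theta=\sqrt{dZL^3/T}$, $\epsilon_0=C_0(\theta+dSZL^4/T)$ and $n=\lfloor T/576\rfloor$, where $C_0$ is a large universal constant. If $\epsilon_0>1/2$, go to step 6.
> 3. Sample each pair $\lceil6L/\theta\rceil$ times, using one request per sample. Store these transitions and set $t'=0$.
> 4. For $t=1,\dots,n$:
>    - Run round $t$ of the planner. Answer its query with the oldest unused stored transition from $z_t$. If there is none, go to step 6.
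>    - If $1+X_t(z)\ge2(1+X_{t'}(z))$ for some $z$, call $\mathrm{Replay}(8(X_t-X_{t'}),1)$, store the transitions of its bouts, and set $t'=t$.
> 5. Let $M_1$ be the current exposure and $Y=(1-\epsilon_0)T\,X_n/n$. Call $\mathrm{Replay}(Y-M_1,\theta)$.
> 6. Act arbitrarily until time $T$.

## 4 Prior Work

**Simulating a Generative Model.** Kearns and Singh (1998) proposed analysing an algorithm with an ideal sampler and then simulating that sampler along the trajectory of a given, well-mixing policy. Tarbouriech et al. (2021) removed the need for such a policy. They also allow quotas that change over time, which we do not. For episodic MDPs, Al-Marjani et al. (2023) match the optimal coverage time up to a logarithmic factor and lower-order terms.

**Concave Utilities.** These objectives arise in exploration, imitation and experimental design (Hazan et al., 2019; Zahavy et al., 2021). The closest result in our setting is due to Cheung (2019). For smooth utilities, its error is of order $D\sqrt{\Gamma SA/T}$ times regularity and dimension factors, where $\Gamma\le S$ bounds the number of successors of a pair. For Lipschitz utilities, it decays as $T^{-1/3}$. Tarbouriech and Lazaric (2019) obtain the rate $T^{-1/3}$ for the design loss under an ergodicity assumption.

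**Linear Rewards.** Jaksch et al. (2010) prove a regret lower bound of $\Omega(\sqrt{DSAT})$, and Theorem 2 adapts their construction. Zamir et al. (2026) obtain regret $\tilde O(\sqrt{HSAT}+HS^2A)$ given a bound $H$ on the span of the optimal bias. Theorem 1 has the same form, with $D$ in place of $H$, for all utilities.

**Techniques.** Our planner is a primal-dual method in the style of Wang (2017) and Jin and Sidford (2020). It uses log-barrier mirror descent (Wei and Luo, 2018). Its bonus $\beta_t$ creates negative regret, as in Lee et al. (2020) and Foster et al. (2020). The potential learner follows Hazan et al. (2007) and Hazan and Seshadhri (2009). The analysis of replay uses the square-root test function of Donsker and Varadhan (1975).

## 5 Theory of CBR

All proofs are in Appendix A.

### 5.1 Theory of the Planner

We begin by showing that a vector of small imbalance is dominated by a flow of almost the same mass. This limits the utility that the planner can gain by violating flow conservation.

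**Lemma 1.** *Let $x\in\mathcal P$, $m\ge0$ and $0<\lambda\le1/(2D)$. Then:*

- *(a) $f(x)\le\phi(x)f^*$;*
- *(b) $\phi(m)\le(1+D)\|m\|_1$ and $\phi(m)\le(1+\lambda D)\|m\|_1+I(m)/\lambda$;*
- *(c) $\phi(b)\le\mathrm{OPT}(b)+D$.*

The quadratic term in $G_t$ allows logarithmic regret on every interval.

**Lemma 2.** *There is an online rule for $v_t$ such that, for every interval $J$ of rounds and every $v\in[0,1]^S$,*
$$\sum_{t\in J}G_t(v)\le\sum_{t\in J}G_t(v_t)+O(SL).$$

The gap between the quadratic terms of $G_t$ and $g_t$ pays for the variance of the planner's loss estimates. This gives both the utility and the balance that we need.

**Lemma 3.** *Let $d\ge D$ and $16dZL^2\le n\le T$. When the planner is run with a generative model, the following hold with probability at least $1-\delta/5$:*

- *(a) $f(X_n/n)\ge\big(1-O(L\sqrt{dZ/n})\big)f^*$;*
- *(b) every partition of the rounds into $K$ intervals satisfies $\sum_JI(X_J)=O(ZL^2+KSL)$.*

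### 5.2 Bounding the Cost of Replay

The next lemma is the central step. A bout starts at a state whose clock is low and ends at one whose clock is full. Many such bouts would be evidence of imbalance, so a balanced demand needs few of them.

**Lemma 4.** *Fix $\theta\in(0,1]$. Consider at most $T$ adaptively chosen calls $\mathrm{Replay}(m,\vartheta)$, with $\vartheta\in\{\theta,1\}$ and $\sum(1+\vartheta)\|m\|_1\le2T$. Let $N^R$ count the visits made during bouts. With probability at least $1-\delta/5$:*

- *(a) each call uses $O\big(L\,(I_\vartheta(m)+SL)/\vartheta\big)$ bouts;*
- *(b) after any call, if there have been $k$ bouts in total, then every $v\in[0,\theta]^S$ satisfies*
$$\sum_zM(z)\,\mathbb E_z[-\Delta v-(\Delta v)^2]\le\theta k+O(SL);$$
- *(c) at all times, for all $z$ and both $\vartheta\in\{\theta,1\}$,*
$$N^R(z)\ge(1-\vartheta/2)M(z)-L/\vartheta,\qquad \|N^R\|_1\le(1+\vartheta)\|M\|_1+L/\vartheta.$$

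Each bout needs one request. Requests have amortised cost $O(D)$, even though $D$ is unknown.

**Lemma 5.** *There are a navigator and a universal integer $C_1$ with the following property. If the navigator's parameter is $d\ge D$, then with probability at least $1-\delta/10$, throughout its first $T$ steps, it has used at most $C_1d(k+SZL^2)$ steps whenever $k$ requests have been issued. Requests may be adaptive.*

**Lemma 6.** *There are a procedure and a universal constant $C_2$ such that, if $T\ge C_2DSZL^2$, then with probability at least $1-\delta/5$ the procedure returns an integer $d\in[D,64C_1D]$ within $C_2DSZL^2$ steps.*

### 5.3 Main Results

Combining these lemmas gives the guarantee for Algorithm 1.

**Theorem 1.** *There is a universal constant $C$ such that, for every communicating MDP, utility $f$ and horizon $T$, with probability at least $1-\delta$, CBR satisfies*
$$f(N_T/T)\ge(1-\epsilon_T)f^*,\qquad \epsilon_T=C\left(\sqrt{\frac{DSA\,L^3}{T}}+\frac{DS^2A\,L^4}{T}\right).$$

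For quotas, the right horizon is unknown. Running CBR on logarithmically many blocks removes this difficulty.

**Corollary 1.** *There is a strategy, knowing only $S$, $A$, $b$ and $\delta$, that with probability at least $1-\delta$ meets the quotas within*
$$\phi(b)+\tilde O\big(\sqrt{DSA\,\phi(b)}+DS^2A\big)$$
*steps. The same bound holds with $\mathrm{OPT}(b)$ in place of $\phi(b)$.*

Finally, the square-root term is necessary, even when only one known pair matters.

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $SA\ge256$, $D\ge\max\{8,2\log_2S\}$ and $T\ge DSA$. There are a pair $z^\circ$ and a family of MDPs, with at most $S$ states, $A$ actions and diameter at most $D$, with the following property. For $f(x)=x(z^\circ)$, every strategy satisfies, on some member of the family,*
$$\mathbb E f(N_T/T)\le f^*-c\sqrt{DSA/T},\qquad c=1/6144.$$
*Moreover, let $b$ be supported on $z^\circ$. If a strategy meets $b$ by time $T$ with probability at least $1-1/T$ on every member, then $T\ge\phi(b)+c\sqrt{DSAT}-3$.*

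## 6 Conclusions

Meeting sampling quotas in an unknown communicating MDP, and more generally optimising a nonnegative concave utility, has the same minimax leading-order cost as learning a linear reward, up to logarithmic factors. It remains open whether, for general utilities, the lower-order term can be reduced from $DS^2A$ to $DSA$.

## A Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale started at one exceeds $e^u$ at some time with probability at most $e^{-u}$. We also use $e^y\le1+y+y^2$ for $|y|\le1$. The *grid* is $\{0,1/T,\dots,1\}^S$, which has at most $e^{SL}$ points.

### A.1 Proof of Lemma 1

The uniform policy yields a strictly positive flow, so $\phi$ is finite. If $y\ge x$ is a flow of mass $\phi(x)$, then (1) gives $f^*\ge f(y/\phi(x))\ge f(x)/\phi(x)$. This proves (a).

Linear programming duality gives
$$\phi(m)=\max\Big\{\sum_zm(z)(1+\mathbb E_z\Delta h):\ \mathbb E_z\Delta h\ge-1\text{ for all }z\Big\}.$$
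For feasible $h$, the process $h(s_t)+t$ is a submartingale under every policy. Stopping it on arrival at a state $g$ shows that $h(s)\le h(g)+D$. After a shift, we may therefore assume $0\le h\le D$. The first claim in (b) follows.

For the second, put $v=\lambda h+\frac12(\lambda h)^2\in[0,1]^S$. Then
$$\Delta v=\lambda(1+\lambda h(s))\Delta h+\tfrac12\lambda^2(\Delta h)^2,\qquad |\Delta v|\le\tfrac32\lambda|\Delta h|.$$
Consequently,
$$\mathbb E_z\big[\Delta v-\tfrac1{16}(\Delta v)^2\big]\ge\lambda(1+\lambda h(s))\mathbb E_z\Delta h\ge\lambda\mathbb E_z\Delta h-\lambda^2D .$$
Summing against $m$ and dividing by $\lambda$ proves the claim.

For (c), take a strategy that meets $b$ at a time $\tau$ of finite mean. Since $1+\mathbb E_z\Delta h\ge0$, optional stopping gives
$$\sum_zb(z)(1+\mathbb E_z\Delta h)\le\sum_z\mathbb E[N_\tau(z)](1+\mathbb E_z\Delta h)\le\mathbb E\tau+D.\qquad∎$$

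### A.2 Proof of Lemma 2

Write $\Delta_tv=\langle q_t,v\rangle$, so that $\|q_t\|_2^2\le2$. Start a base learner in each round $j$. In round $t\ge j$ it plays the maximiser $v_t^j$ over $[0,1]^S$ of $H_{t-1}$, where
$$H_t(v)=\sum_{i=j}^tG_i(v)-\tfrac1{32}\|v\|_2^2.$$
Let $W_t=\mathrm{Id}+\sum_{i=j}^tq_iq_i^\top$. First-order optimality of $v_t^j$ gives, for all $v\in[0,1]^S$,
$$H_t(v)\le H_t(v_t^j)+\langle\nabla G_t(v_t^j),v-v_t^j\rangle-\tfrac1{32}\|v-v_t^j\|_{W_t}^2 .$$
The gradient is $q_t$ times a scalar of size at most $17/16$. Hence
$$\max H_t-\max H_{t-1}\le G_t(v_t^j)+10\,q_t^\top W_t^{-1}q_t.$$
Since $\sum_tq_t^\top W_t^{-1}q_t\le\log\det W_n\le S\log(1+2n)$, learner $j$ has regret $O(SL)$ on every interval that starts at $j$.

Let $v_t$ be the average of $v_t^1,\dots,v_t^t$ with weights proportional to
$$\omega_t^j=\exp\Big(\tfrac1{20}\sum_{i=j}^{t-1}\big(G_i(v_i^j)-G_i(v_i)\big)\Big).$$
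The function $e^{G_t/20}$ is concave on the cube, because $(17/16)^2/20\le1/16$. Jensen's inequality therefore gives $\sum_{j\le t}\omega_{t+1}^j\le\sum_{j\le t}\omega_t^j$. Each new learner adds weight one, so no weight exceeds $n$. On any interval that starts at $j$, the average thus loses at most $20\log n$ to learner $j$. ∎

### A.3 Proof of Lemma 3

Write $\Lambda_J=\sum_{t\in J}G_t(v_t)$, and let $\Lambda$ be the sum over all rounds. The assumption on $n$ gives $\kappa\le1/(4d)$.

**Step 1: imbalance.** Fix $v$. Since $G_t(v)^2\le1.07(\Delta_tv)^2$, conditionally on the past,
$$\mathbb E\,e^{-G_t(v)/40}\le\exp\Big(-\tfrac1{40}\sum_zx_t(z)\,\mathbb E_z\big[\Delta v-\tfrac1{16}(\Delta v)^2\big]\Big).$$
Apply Ville's inequality, with a union bound over starting rounds and the grid. Rounding $v$ to the grid changes the sums by $O(1)$. Together with Lemma 2, this shows that with probability at least $1-\delta/10$,
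$$I(X_J)\le\Lambda_J+O(SL)\quad\text{for every interval }J.\tag{2}$$

**Step 2: mirror descent.** Let $x^*$ be an optimal flow and $u=(1-Z/n^2)x^*+n^{-2}\mathbf 1$. Put $F=-\kappa\log f$, which is convex and finite on the planner's domain. Optimality of $x_{t+1}$ gives, for $0\le t\le n$,
$$\langle x_{t+1}-u,\ell_t\rangle+F(x_{t+1})-F(u)\le\eta^{-1}\big[\Psi(u,x_t)-\Psi(u,x_{t+1})-\Psi(x_{t+1},x_t)\big].$$

We have $0\le x_t(z)\beta_t(z)\le140L=1/(4\eta)$, so $\eta x_t(z)|\ell_t(z)|\le1/2$. For $|y|\le1/2$,
$$\sup_{r>0}\,[\,y(1-r)-(r-1-\log r)\,]=y-\log(1+y)\le y^2.$$
Applying this in each coordinate yields
$$\langle x_t-x_{t+1},\ell_t\rangle-\eta^{-1}\Psi(x_{t+1},x_t)\le\eta\sum_z\big(x_t(z)\ell_t(z)\big)^2\le2\eta g_t^2+\tfrac12\langle x_t,\beta_t\rangle .$$

We now sum over $t$, using four bounds.

- $\Psi(u,x_0)\le2Z\log n$.
- $\sum_t\langle x_t,\beta_t\rangle=140L\sum_{z,t}(1-\mu_{t-1}(z)/\mu_t(z))\le140LZ(1+2\log n)$.
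- $g_t-2\eta g_t^2\ge G_t(v_t)$.
- $F(u)\le F(x^*)+2\kappa Z/n^2$ by (1), and $F(x_{n+1})\ge F(x^*)-\kappa\log(1+D)$ by Lemma 1.

Let $\bar x=X_n/n$ and $\zeta_t=u(z_t)g_t/x_t(z_t)$. By convexity of $F$, the sum gives
$$\Lambda+\kappa n\log\frac{f^*}{f(\bar x)}\le O(ZL^2)+\sum_t\zeta_t-140L\langle u,\mu_n\rangle.\tag{3}$$

**Step 3: the comparator's noise.** Put $r_t=\max_zu(z)/x_t(z)\in[1,n^2]$ and $\sigma_t^2=\sum_zu(z)\mathbb E_z(\Delta v_t)^2$. Since $x^*$ is a flow, conditionally on the past,
$$\mathbb E\zeta_t\le Z/n^2-\sigma_t^2/64,\qquad \mathbb E\zeta_t^2\le1.04\,r_t\sigma_t^2,\qquad|\zeta_t|\le1.02\,r_t.$$
Thus $\mathbb E\exp\big((\zeta_t-Z/n^2)/(70r)\big)\le1$ whenever $r_t\le r$.

For each power of two $r\in[1,2n^2]$, apply Ville's inequality to the rounds with $r_t\le r$. Then take the least such $r$ that is at least $\max_tr_t$. It satisfies $r\le2\langle u,\mu_n\rangle$. With probability at least $1-\delta/10$, we obtain $\sum_t\zeta_t\le1+140L\langle u,\mu_n\rangle$. Hence (3) becomes
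$$\Lambda+\kappa n\log\big(f^*/f(\bar x)\big)\le O(ZL^2).\tag{4}$$

**Step 4: conclusion.** By (2), $\Lambda\ge-O(SL)$. Dividing (4) by $\kappa n$ proves (a).

Next, Lemma 1 with $\lambda=2\kappa$, followed by (2), gives
$$\kappa n\log\frac{f(\bar x)}{f^*}\le\kappa\big(\phi(X_n)-n\big)\le2\kappa^2dn+\tfrac12I(X_n)\le2ZL^2+\tfrac12\Lambda+O(SL).$$
Substituting into (4) shows that $\Lambda\le O(ZL^2)$. Summing (2) over the partition proves (b). ∎

### A.4 Proof of Lemma 4

Concatenate the bouts in clock time. While the agent is at $s$, the transition $(s,a,s')$ occurs at rate $m(s,a)P_{s,a}(s')$. For every fixed function $\psi(z,s')$, the process
$$\exp\Big(\sum_{\text{transitions}}\psi-\sum_zM(z)\,\mathbb E_z[e^\psi-1]\Big)$$
is therefore a nonnegative supermartingale. The same holds if we count only from the start of a given call.

Taking $\psi=-\vartheta\mathbf 1_z$ and $\psi=\vartheta$ proves (c), since $1-e^{-\vartheta}\ge\vartheta-\vartheta^2/2$ and $e^\vartheta-1\le\vartheta+\vartheta^2$. In particular, the bouts contain at most $4T+L$ transitions.

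Now take $\psi=\Delta w$, with a union bound over the grid and the starting call. The sum of $\Delta w$ telescopes within each bout, and rounding $w$ costs $O(L)$. Thus, with the stated probability, (c) holds and
$$\sum_{\text{bouts}}\big[w(\text{end})-w(\text{start})\big]\le\sum_zM(z)\,\mathbb E_z[e^{\Delta w}-1]+O(SL)\tag{5}$$
for all $w\in[0,1]^S$. Here bouts and exposure may be counted from the start of any call to the end of any later bout.

For (b), take $w=v$. The left side of (5) is at least $-\theta k$, and $e^{\Delta v}-1\le\Delta v+(\Delta v)^2$.

For (a), consider one call at the end of its $r$-th sweep. Define
$$U_r=\{s:\rho(s)<1\},\qquad \tilde\rho=\max(\rho,1),\qquad w=\tfrac12\log\tilde\rho.$$
Every bout has ended at a state with clock $1+\vartheta$, where $w$ is maximal. All terms on the left of (5) are therefore nonnegative. Each state of $U_r$ has started $r$ bouts, and each of these contributes $\frac12\log(1+\vartheta)\ge\vartheta/4$.

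On the right of (5), the exposure is $\rho(s)m(z)$. Replacing $\rho(s)$ by $\tilde\rho(s)$ can only increase the sum, because $\Delta w\ge0$ whenever $\rho(s)<1$. Since $1\le\tilde\rho\le2$,
$$\tilde\rho(s)(e^{\Delta w}-1)=\tfrac12\Big[\Delta\tilde\rho-\big(\Delta\sqrt{\tilde\rho}\big)^2\Big]\le\tfrac12\Big[\Delta\tilde\rho-\tfrac18(\Delta\tilde\rho)^2\Big].$$
As $\tilde\rho-1\in[0,\vartheta]^S$, we conclude that
$$r|U_r|\le Q:=\big(2I_\vartheta(m)+O(SL)\big)/\vartheta .$$
Sweep $r+1$ has at most $|U_r|$ bouts. The total number of bouts is thus at most
$$S+\sum_{r\ge1}\min\{S,\lfloor Q/r\rfloor\}=S+\sum_{j=1}^S\lfloor Q/j\rfloor\le S+Q(1+\log S).\qquad∎$$

### A.5 Proof of Lemma 5

The navigator keeps counts $\nu(z)$ and empirical distributions $\hat P_z$ of its own transitions, with $\hat P_z$ arbitrary when $\nu(z)=0$. Let $\chi(z)=2SL/\max\{1,\nu(z)\}$.

For $j$ independent samples, $\Pr[\mathrm{KL}(\hat P_z\|P_z)>y]\le(j+1)^Se^{-jy}$ (Cover and Thomas, 2006, Theorem 11.2.1). The KL divergence dominates $\|\sqrt{\hat P_z}-\sqrt{P_z}\|_2^2$. So, with probability at least $1-\delta/20$, the latter is at most $\chi(z)$ for all pairs and all counts up to $T$.

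We need one elementary inequality. If $\|\sqrt p-\sqrt q\|_2^2\le\chi$ and $V\in[0,1]^S$, then
$$p(V^2)\ge(qV)^2-6\chi.\tag{6}$$
To see this, let $y=qV$ and $\sigma^2=p((V-y)^2)$. The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ gives $|p(V-y)|\le2\sigma\sqrt\chi+\chi$. Hence $p(V^2)-y^2\ge\sigma^2-4\sigma\sqrt\chi-2\chi\ge-6\chi$.

**The navigator.** A request for $g$ is served by repeated *attempts*. An attempt freezes $\nu$, $\hat P$ and $\chi$. It sets $V_0=\mathbf 1_g$, $V_i(g)=1$ and, for $s\neq g$,
$$V_i(s)=\min\Big\{1,\ \max_a\big(\hat P_{s,a}V_{i-1}+6\chi(s,a)\big)\Big\}.$$
It plays maximising actions for $i=2d,\dots,1$. It *halts* as soon as it reaches $g$ or has used some pair $\max\{1,\nu(z)\}$ times.

**Progress in one attempt.** Let $V_i^*$ be the best probability of reaching $g$ within $i$ steps. Induction with (6) gives $V_i\ge(V_i^*)^2$. Markov's inequality gives $V_{2d}^*\ge1/2$, so $V_{2d}^2\ge1/16$. For the chosen pair $z$, (6) also gives
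$$P_z(V_{i-1}^2)\ge(\hat P_zV_{i-1})^2-6\chi(z)\ge V_i(s)^2-18\chi(z).$$
Thus $V^2+18\sum\chi$ is a submartingale along the attempt.

Let $\xi=\min\{1,\mathbf 1\{\text{halts}\}+18\sum\chi\}$, where the sum is over the whole attempt. Stop the submartingale before any step that would take $18\sum\chi$ above one, or otherwise at the end of the attempt. Its stopped value is at most $2\xi$. Therefore $\mathbb E\xi\ge1/32$, conditionally on any past in which the confidence bounds hold.

**Counting attempts.** Since $e^{-\xi}\le1-\xi/2$, with probability at least $1-\delta/20$ the first $r$ attempts have $\sum\xi\ge r/64-L$, for all $r$ during which the confidence bounds hold.

On the other hand, at most $k+Z(1+\log_2T)$ attempts halt. The $j$-th use of a pair has $\chi\le4SL/j$, so the sum of $\chi$ over all steps is $O(SZL^2)$. Hence $r=O(k+SZL^2)$. Each attempt, including one in progress, takes at most $2d$ steps. ∎

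### A.6 Proof of Lemma 6

For $h=1,2,4,\dots$, run the following test with a fresh navigator of parameter $h$. For each ordered pair $(s,g)$ of distinct states, repeat *trips*, each of which requests $s$ and then $g$. A trip is *fast* if its second request takes at most $8C_1h$ steps. Move to the next pair once there have been at least $32L$ trips and at least half are fast. Abandon the test after $C'hSZL^2$ steps, for a large constant $C'$. If the test finishes, return $d=32C_1h$.

Suppose that no strategy reaches $g$ from $s$ within $8C_1h$ steps with probability at least $1/4$. By Azuma's inequality, half of the first $j$ trips are fast with probability at most $e^{-j/8}$. Take a union bound over $j\ge32L$, pairs and $h\le T$. With probability at least $1-\delta/10$, no such pair passes. Repeating blocks of $8C_1h$ steps then shows that any returned value satisfies $d\ge D$.

Now consider the first $h\ge D$. Suppose the test has used $t$ steps and completed $k$ trips, of which $k'$ are not fast. Then $t\ge8C_1hk'$ and $k\le2k'+S^2(32L+2)$. Lemma 5 gives
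$$t\le C_1h(2k+2+SZL^2)\le t/2+O(hSZL^2).$$
So this test finishes if $C'$ is large enough. As $h<2D$, summing the budgets proves the lemma. ∎

### A.7 Proof of Theorem 1

For large $C$, the claim is vacuous unless Lemma 6 applies and $\epsilon_0\le1/2$. Condition on the success of Lemma 6. For large $C_0$, we have $\theta\le1/2$ and $n\ge16dZL^2$.

For the analysis, let the algorithm run past time $T$, and let requests complete instantly once the navigator has used $T$ steps. We will see that neither modification is used.

Generate the stored transitions from independent infinite sequences of samples, one per pair (Billingsley, 1961). The planner reads each sequence in order. Until its stock runs out, it therefore coincides with a planner that has a generative model, and Lemma 3 applies to that planner. By Ville's inequality, with probability at least $1-\delta/5$, it queries each $z$ at most $2X_t(z)+L$ times in its first $t$ rounds, for all $t$.

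The calls to Replay satisfy the hypothesis of Lemma 4, since $16n+(1+\theta)T\le2T$. We work on the intersection of the query event with the events of Lemmas 3–6. It has probability at least $1-\delta$.

**The stock never runs out.** At the query of round $t$, the rule in step 4 ensures $X_t\le2X_{t'}+2$. Thus $z$ has been queried at most $4X_{t'}(z)+4+L$ times. The exposure is at least $8X_{t'}$. By Lemma 4(c) and step 3, at least $4X_{t'}(z)+5L$ transitions from $z$ have been stored, which suffices.

**Requests in step 4.** Each call doubles $1+X(z)$ for some $z$, so there are at most $Z\log_2(n+1)$ calls. Their intervals, with the possible unfinished last one, partition the rounds. By Lemmas 3(b) and 4(a), the total number of bouts is
$$k_1=O(SZL^3).$$

**Requests in step 5.** We have $M_1\le16X_n\le Y/18$. In particular, $Y-M_1\ge0$. For each pair and every real $y$,
$$(Y-M_1)\big(y-\tfrac18y^2\big)=Y\big(y-\tfrac1{16}y^2\big)+M_1(-y-y^2)+\big(\tfrac98M_1-\tfrac1{16}Y\big)y^2,$$
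and the last term is nonpositive. Put $y=\Delta v$, take expectations and sum over pairs. Lemma 4(b) gives
$$I_\theta(Y-M_1)\le I(Y)+\theta k_1+O(SL).$$
Lemma 3(b) and homogeneity give $I(Y)=O(ZL^2)$. By Lemma 4(a), the last call uses $O(ZL^3/\theta+SZL^4)$ bouts.

**Total time.** Step 3 makes $O(ZL/\theta)$ further requests. By Lemmas 5 and 6, all steps outside bouts number
$$O(dZL^3/\theta+dSZL^4)=O(\theta T+dSZL^4).$$
The final exposure lies between $Y$ and $(1+\theta)Y$. By Lemma 4(c), the bouts contain at most
$$(1+\theta)^2(1-\epsilon_0)T+L/\theta\le(1-\epsilon_0)T+3\theta T+L/\theta$$
steps. None of the hidden constants depends on $C_0$. For large $C_0$, step 5 therefore ends before time $T$.

**Utility.** Lemma 4(c) and the samples of step 3 give $N_T\ge(1-\theta/2)Y$. By (1) and Lemma 3(a),
$$f(N_T/T)\ge(1-\theta/2)(1-\epsilon_0)\,f(X_n/n)\ge(1-\epsilon_T)f^*,$$
where the last step uses $d=O(D)$. ∎

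### A.8 Proof of Corollary 1

Use the quota utility, and write $\phi=\phi(b)$ and $B=\|b\|_1\le\phi$. Maintain a remaining fraction $q$ and a length $\ell$, both initially one.

In block $j$, run CBR afresh for $T_j=\lceil\ell\rceil$ steps with confidence $\delta/(2j^2)$. Let $p_j=\min_{z:b(z)>0}N(z)/b(z)$, where $N$ counts the visits of this block. Stop if the cumulative counts meet the quotas. Otherwise, set $q'=q-p_j$ and $\ell'=\ell q'/q$, and double $\ell'$ if $p_j<q/4$. Continue with $q'$ and $\ell'$.

With probability at least $1-\delta$, Theorem 1 holds in every block, so
$$T_j\le p_j\phi+T_j\epsilon_{T_j}.\tag{7}$$
Let $T_0=\tilde O(DS^2A)$ be such that $\epsilon_T\le1/2$ for all $T\ge T_0$, at the confidence levels used so far. Its dependence on the block index is polylogarithmic.

We claim that $\ell\le\max\{q\phi,2T_0\}$ always holds. It holds initially and is preserved by an update without doubling. If a doubling occurs with $\ell<T_0$, then $\ell'<2T_0$. If it occurs with $\ell\ge T_0$, then (7) gives $\ell/(2\phi)\le p_j<q/4$, so $\ell'<q'\phi$. This proves the claim.

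The cumulative counts are integers and are at least $(1-q)b$. Hence $q\ge1/B$ until we stop. At most $\log_{4/3}B$ updates can therefore have $p_j\ge q/4$. Every other update doubles $\ell/q$, which never decreases and is at most $\max\{\phi,2T_0B\}$. The number of blocks is thus $J=O(\log(\phi DSA/\delta))$.

If $q$ is the remaining fraction at the start of the last block, the earlier blocks have $\sum p_j=1-q$. By (7) and the claim, the total time is at most
$$(1-q)\phi+\sum_{j<J}T_j\epsilon_{T_j}+q\phi+2T_0+1.$$
Every $T_j$ is at most $\phi+2T_0+1$, which gives the stated bound. Lemma 1(c) allows us to replace $\phi$ by $\mathrm{OPT}(b)$. ∎

### A.9 Proof of Theorem 2

**Construction.** Take a complete binary tree of depth $k=\lfloor\log_2S\rfloor-1$ and one further state $g$. The agent starts at the root. At an internal node, one action moves left and the others move right. At a leaf, one action returns to the root and the others are *tries*. There are $Z'=2^k(A-1)\ge SA/8\ge32$ tries.

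Let $p=2/D$ and $\gamma=\frac1{32}\sqrt{Z'/(pT)}\le1$. A try moves to $g$ with probability $p$ and otherwise stays put. One special try, which indexes the family, has success probability $p'=p(1+\gamma)\le1/2$ instead. At $g$, every action moves to the root with probability $p$ and otherwise stays put. Let $z^\circ$ be any pair at $g$.

The diameter is at most $\max\{k+1/p,\,2k+1\}\le D$. Always using the special try and $z^\circ$ gives
$$f^*\ge\lambda:=(1+pk+p/p')^{-1}\ge1/3.$$

**The cost of ordinary tries.** Let $G$, $U$, $U^*$ and $K$ count, respectively, the steps at $g$, ordinary tries, special tries and successes. Then
$$p\,\mathbb EG\le\mathbb EK=p\,\mathbb EU+p'\,\mathbb EU^*,\qquad T\ge G+kK+U+U^*.$$
It follows that $T\ge\mathbb EG/\lambda+\frac{\gamma}{1+\gamma}\mathbb EU$. Therefore
$$f^*T-\mathbb EG\ge\gamma\,\mathbb EU/6,\qquad \mathbb EG\le\mathbb EU+2\,\mathbb EU^*.\tag{8}$$

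**Change of measure.** In the MDP with no special try, some try is used at most $T/Z'$ times in expectation. Make that try special. The KL divergence from the first trajectory law to the second is at most $(T/Z')\cdot2p\gamma^2=2/1024$. Pinsker's inequality gives $\mathbb EU^*\le T/Z'+T/32\le T/16$.

If $\mathbb EU\ge T/8$, the first part of (8) gives $f^*T-\mathbb EG\ge\gamma T/48$. Otherwise the second part gives $\mathbb EG\le T/4$, and the same bound holds. Finally, $N_T(z^\circ)\le G$ and $\gamma T/48\ge c\sqrt{DSAT}$. This proves the first claim.

For the second claim, the assumed success probability implies $\mathbb EN_T(z^\circ)\ge b(z^\circ)-1$. Hence $b(z^\circ)-1\le f^*T-c\sqrt{DSAT}$. By symmetry, $f^*$ is the same on every member of the family. Divide by $f^*\in[1/3,1]$ and use $\phi(b)=b(z^\circ)/f^*$. ∎
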